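\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\setcomp}{^{\mathsf{c}}}
\newcommand{\TV}[2]{\mathrm{TV}(#1,#2)}
\newcommand{\KLD}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ChiSq}[2]{\chi^2(#1\,\|\,#2)}

\begin{document}

\title{On an Elementary Proof That $f$-Divergence Privacy Implies Probabilistic Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

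\begin{abstract}
An $f$-divergence summarizes in one number how much released data reveals about a private variable. Wang and Tay gave this number an operational meaning by showing that a bound on the total variation distance, the Kullback-Leibler (KL) divergence or the $\chi^2$-divergence implies $(\eps,\delta)$-information privacy with an explicit $\delta$. In this paper, we give a simpler proof of their theorem, with the same constants and for all values of the parameters. It uses only Markov's inequality and $\log x\leq x-1$. The reduction to binary distributions and the monotonicity analysis that follows it in the original KL and $\chi^2$ arguments are both removed. For the $\chi^2$-divergence, the shorter argument also yields a smaller $\delta$, which we show to be the best possible.
\end{abstract}

\begin{IEEEkeywords}
Inference privacy, information privacy, $f$-divergence, $\chi^2$-divergence, Markov's inequality.
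\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}

Data shared for one purpose is often correlated with attributes that its owner wants to keep secret. Inference privacy \cite{CalFaw} deals with this risk by randomizing the data before release. A designer then needs a measure of the remaining leakage that is easy to optimize and that limits what an observer can learn.

\subsection{Privacy Metrics}

Information privacy (IP) \cite{CalFaw} requires the observer's posterior to stay within a factor $e^{\eps}$ of the prior. Its probabilistic version \cite{SunTayHe} tolerates a failure probability $\delta$. Information-theoretic (IT) metrics, such as mutual information \cite{CalFaw}, total variation (TV) distance \cite{RasGun} and $\chi^2$-information \cite{WanVoCal}, constrain an average instead. The main theorem of Wang and Tay \cite[Theorem 1]{WanTay} converts each of these three constraints into probabilistic IP.

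Their argument for the TV distance is direct. For the Kullback-Leibler (KL) and $\chi^2$-divergences, it has two stages. The first replaces the two distributions by the Bernoulli distributions they induce on a tail event, using the data processing inequality or Sedrakyan's inequality. This brings in a second unknown, namely the probability of the event under the product of the marginals. The second stage eliminates that unknown by studying the derivatives of a function of two variables. The $\chi^2$ case further splits at $\eps=\log(1+\eta)$, where $\eta$ is the divergence budget.

We know of no other published proof of this theorem, but several works are close to it. Verd\'u \cite{Ver} relates the TV distance to the distribution of the log-likelihood ratio, and Liu, Cuff and Verd\'u \cite[Proposition 2]{LiuCufVer} find the tight one-sided bounds. Sason and Verd\'u \cite[Section VII]{SasVer} connect this distribution to the KL divergence through an extension of Pinsker's inequality. More recently, Liu, Fan and G\"und\"uz \cite{LiuFanGun} have used the binary reduction as a common source of change of measure inequalities for $f$-divergences. Their approach unifies the first stage above. Its bounds involve the probability of the event under both distributions, so the second stage is still needed to reach the theorem.

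\subsection{Contributions}

We prove the theorem of Wang and Tay without either stage, by taking expectations of pointwise inequalities for the posterior-to-prior ratio $\Lambda$.
\begin{itemize}
\item For the $\chi^2$-divergence, we use the invariance of $\Lambda+1/\Lambda-2$ under $\Lambda\mapsto1/\Lambda$ to bound both tails with one application of Markov's inequality. We observe that this bound implies the one in \cite{WanTay}, and we show that it is optimal.
\item For the KL divergence, we apply $\log x\leq x-1$ on a tail event and, after rescaling, on its complement. The scale depends only on the threshold and on the probability to be bounded, so no second unknown appears.
\end{itemize}
The TV argument is that of \cite{WanTay}, phrased as Markov's inequality and included for completeness. The tools are classical. Tangent bounds for the logarithm underlie the usual proofs of Gibbs' inequality and of the Donsker-Varadhan bound, whose version for two-valued test functions is discussed in \cite[Section IV-A]{LiuFanGun}. Our rescaling plays the role of the shift in the textbook proof of Cantelli's inequality. The simplification comes from the choice of the quantities to which these tools are applied.

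Section~\ref{sect:pip} recalls probabilistic IP. Section~\ref{sect:main} states the theorem and two by-products of its proof, and Section~\ref{sect:conclusion} concludes. The three claims of the theorem are proved in Appendices~\ref{app:a} to~\ref{app:c}.

\emph{Notations:} The symbols $\P$ and $\E$ stand for probability and expectation. An event $A$ has complement $A\setcomp$ and indicator $\mathbf{1}_A$. Densities and integrals are taken with respect to fixed $\sigma$-finite measures, and joint densities with respect to their product, so discrete variables are included. Relations between random variables hold almost surely. Logarithms are natural, and $0\log0=0$.

\section{Probabilistic Information Privacy}\label{sect:pip}

In this section, we fix the model, which is that of \cite{WanTay}. A private variable $S\in\calS$ and a released variable $Y\in\calY$ have joint density $p_{S,Y}$ and marginal densities $p_S>0$ and $p_Y$. Writing $q_{S,Y}(s,y)=p_S(s)p_Y(y)$, the posterior-to-prior ratio is
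\begin{align*}
d(s,y)=\frac{p_{S\mid Y}(s\mid y)}{p_S(s)}=\frac{p_{S,Y}(s,y)}{q_{S,Y}(s,y)}.
\end{align*}

\begin{Definition}[$(\eps,\delta)$-IP; \cite{SunTayHe,WanTay}]
Let $\eps>0$ and $\delta\geq0$. Then $S$ given $Y$ achieves $(\eps,\delta)$-IP if
\begin{align*}
\P\big(|\log d(S,Y)|>\eps\big)\leq\delta,
\end{align*}
and it achieves strong $(\eps,\delta)$-IP if
\begin{align*}
\P\big(|\log d(s,Y)|>\eps\text{ for some }s\in\calS\big)\leq\delta.
\end{align*}
\end{Definition}

Put $\Lambda=d(S,Y)$. Each of $p_{S,Y}(S,Y)$, $p_S(S)$ and $p_Y(Y)$ is almost surely positive and finite, so $0<\Lambda<\infty$. In terms of the tail events
\begin{align*}
\calL_\eps=\{\Lambda<e^{-\eps}\},\qquad \calR_\eps=\{\Lambda>e^{\eps}\},
\end{align*}
$(\eps,\delta)$-IP says that $\P(\calL_\eps\cup\calR_\eps)\leq\delta$.

\section{From Divergence Bounds to Probabilistic IP}\label{sect:main}

In this section, we express the IT metrics through $\Lambda$ and state the theorem. We keep the normalizations of \cite{WanTay}.

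\begin{Definition}\label{def:div}
For probability densities $g$ and $h$ such that $g=0$ almost everywhere on $\{h=0\}$, let
\begin{align*}
\TV{g}{h}=\int|g-h|,\qquad
\KLD{g}{h}=\int g\log\frac{g}{h},\qquad
\ChiSq{g}{h}=\int\frac{g^2}{h}-1.
\end{align*}
\end{Definition}

From this definition, we have
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[1/\Lambda]&\leq1, &\qquad \E\,|1-1/\Lambda|&\leq\TV{p_{S,Y}}{q_{S,Y}},\\
\E[\log\Lambda]&=\KLD{p_{S,Y}}{q_{S,Y}}, &\qquad \E[\Lambda]&=1+\ChiSq{p_{S,Y}}{q_{S,Y}}.
\end{aligned}
\end{equation}
Indeed, the expectations in the first row are the integrals of $q_{S,Y}$ and $|p_{S,Y}-q_{S,Y}|$ over the set $\{p_{S,Y}>0\}$, and the second row restates the definitions.

\begin{Theorem}[Wang and Tay {\cite[Theorem 1]{WanTay}}]\label{thm:main}
Let $\eps>0$ and $\eta\geq0$. In each of the following cases, $S$ given $Y$ achieves $(\eps,\delta)$-IP.
\begin{enumerate}[(a)]
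\item $\TV{p_{S,Y}}{q_{S,Y}}\leq\eta$ and $\delta=\dfrac{\eta}{1-e^{-\eps}}$.
\item $\KLD{p_{S,Y}}{q_{S,Y}}\leq\eta$ and $\delta=\zeta(\eps)+\zeta(-\eps)$, where
\begin{align}\label{eq:zeta}
\zeta(x)=\sup\left\{p\in[0,1]:\ p<e^x,\ \ (1-p)\log\frac{1-p}{e^{x}-p}\leq\eta-x\right\}.
\end{align}
\item $\ChiSq{p_{S,Y}}{q_{S,Y}}\leq\eta$ and
\begin{align}\label{eq:deltachi}
\delta=\frac{e^{-\eps}\eta}{(e^{-\eps}-1)^2+\eta}+\frac{e^{\eps}\eta}{(e^{\eps}-1)^2+\eta}.
\end{align}
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Appendices~\ref{app:a}, \ref{app:b} and~\ref{app:c} derive (a), (b) and (c) from \eqref{eq:moments}.
\end{IEEEproof}

The condition $p<e^x$ in \eqref{eq:zeta} keeps the denominator positive and is implicit in \cite{WanTay}. Imposing it cannot increase $\zeta$, so the statement loses no strength.

The proof uses nothing about the positive random variable $\Lambda$ except \eqref{eq:moments}. It therefore gives the strong version of the theorem as well.

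\begin{Corollary}[{\cite[Corollary 1]{WanTay}}]\label{cor:strong}
Let $\calS$ be finite, and fix one of the divergences in Definition~\ref{def:div}. If its value at $(g,h)=(p_Y,p_{Y\mid S}(\cdot\mid s))$ is at most $\eta$ for every $s\in\calS$, then $S$ given $Y$ achieves strong $(\eps,|\calS|\delta)$-IP for every $\eps>0$, where $\delta$ is the corresponding value in Theorem~\ref{thm:main}.
\end{Corollary}
\begin{IEEEproof}
For each $s$, the variable $\Lambda_s=p_Y(Y)/p_{Y\mid S}(Y\mid s)=1/d(s,Y)$ satisfies \eqref{eq:moments} with this pair of densities. Hence $\P(|\log d(s,Y)|>\eps)\leq\delta$, and we sum over $s$.
\end{IEEEproof}

On its way to \eqref{eq:deltachi}, the proof of claim (c) obtains the exact answer for the $\chi^2$-divergence. Let
\begin{align}\label{eq:kappa}
\kappa=e^{\eps}+e^{-\eps}-2.
\end{align}

\begin{Proposition}\label{prop:sharp}
For $\eps>0$ and $\eta\geq0$, the least $\delta$ such that $\ChiSq{p_{S,Y}}{q_{S,Y}}\leq\eta$ implies $(\eps,\delta)$-IP for all $S$ and $Y$ is $\min\{1,\eta/\kappa\}$.
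\end{Proposition}
\begin{IEEEproof}
The bound is \eqref{eq:markov} below, and Appendix~\ref{app:sharp} gives matching examples.
\end{IEEEproof}

For fixed $\eps$, the value \eqref{eq:deltachi} is asymptotic to $2\eta/\kappa$ as $\eta\to0$, so the gain approaches a factor of two. For instance, when $e^{\eps}=2$ and $\eta=0.05$, formula \eqref{eq:deltachi} gives about $0.179$, whereas the optimal value is $0.1$.

\section{Conclusion}\label{sect:conclusion}

We have derived probabilistic IP from TV, KL and $\chi^2$ constraints by averaging elementary pointwise inequalities. This recovers the theorem of Wang and Tay in full and determines the optimal failure probability under a $\chi^2$ constraint. In the KL case, the two tails are still bounded separately, as the form of the stated bound suggests. It would be of interest to obtain the optimal two-sided KL bound by an equally short argument.

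\appendices

\section{Proof of Theorem~\ref{thm:main}{\normalfont (a)}}\label{app:a}

We have $|1-1/\Lambda|\geq1-e^{-\eps}$ on $\calR_\eps$, and $|1-1/\Lambda|\geq e^{\eps}-1\geq1-e^{-\eps}$ on $\calL_\eps$. Markov's inequality and \eqref{eq:moments} give $(1-e^{-\eps})\,\P(\calL_\eps\cup\calR_\eps)\leq\eta$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}{\normalfont (b)}}\label{app:b}

Let $(A,t)$ be either $(\calR_\eps,e^{\eps})$ or $(\calL_\eps,e^{-\eps})$, and put $p=\P(A)$ and $W=t/\Lambda$. By \eqref{eq:moments}, $\E[W]\leq t$. We have $p<t$: this is clear if $t>1$, and it follows from $\mathbf{1}_A<W$ if $t<1$.

Set $c=(1-p)/(t-p)\geq0$. On $A$, both $1-c$ and $1-W$ have the sign of $t-1$, so $1-W\geq c(1-W)$. Applying $\log x\leq x-1$ at $x=W$ on $A$ and at $x=cW$ on $A\setcomp$, we get
\begin{align*}
-\log W\geq
\begin{cases}
c-cW & \text{on }A,\\
1+\log c-cW & \text{on }A\setcomp.
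\end{cases}
\end{align*}
(If $c=0$, then $p=1$, so the second case and the terms with factor $1-p$ below are absent.) Taking expectations and using $c(t-p)=1-p$, we obtain
\begin{align*}
\eta-\log t\ \geq\ \E[-\log W]\ \geq\ pc+(1-p)(1+\log c)-ct\ =\ (1-p)\log\frac{1-p}{t-p}.
\end{align*}
Thus $p$ belongs to the set that defines $\zeta(\log t)$. Hence $\P(\calR_\eps)+\P(\calL_\eps)\leq\zeta(\eps)+\zeta(-\eps)$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}{\normalfont (c)}}\label{app:c}

Put $p=\P(\calL_\eps\cup\calR_\eps)$. The variable $\Lambda+1/\Lambda-2=2\cosh(\log\Lambda)-2$ is nonnegative, exceeds $\kappa=2\cosh\eps-2$ on $\calL_\eps\cup\calR_\eps$, and has mean at most $\eta$ by \eqref{eq:moments}. Markov's inequality gives
\begin{align}\label{eq:markov}
p\kappa\leq\eta.
\end{align}
For $t=e^{\pm\eps}$, we have $(t-1)^2=t\kappa$. Hence $p\big((t-1)^2+\eta\big)=tp\kappa+p\eta\leq(t+1)\eta$, that is,
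\begin{align*}
\frac{t}{t+1}\,p\leq\frac{t\eta}{(t-1)^2+\eta}.
\end{align*}
Add the inequalities for $t=e^{\eps}$ and $t=e^{-\eps}$. The left sides sum to $p$ and the right sides sum to \eqref{eq:deltachi}.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

By \eqref{eq:markov}, the value $\min\{1,\eta/\kappa\}$ suffices. To see that no smaller value does, fix $u>e^{\eps}$ and put
\begin{align*}
a=\min\left\{1,\frac{\eta}{u+1/u-2}\right\}.
\end{align*}
Divide $[0,1)$ into intervals of lengths $a/(1+u)$, $au/(1+u)$ and $1-a$. Let $g$ take the values $u$, $1/u$ and $1$ on them, respectively, so that $\int_0^1g=1$.

The density $p_{S,Y}(s,y)=g\big((y-s)\bmod1\big)$ on $[0,1)^2$ has uniform marginals. Therefore $\Lambda\in\{u,1/u\}$ with probability $a$, and $\Lambda=1$ otherwise. Since $g>0$, we have $\E[1/\Lambda]=1$, and so
\begin{align*}
\ChiSq{p_{S,Y}}{q_{S,Y}}=\E[\Lambda+1/\Lambda-2]=a(u+1/u-2)\leq\eta.
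\end{align*}
Finally, $\P(\calL_\eps\cup\calR_\eps)=a$ tends to $\min\{1,\eta/\kappa\}$ as $u$ decreases to $e^{\eps}$.\hfill\IEEEQED

\begin{thebibliography}{9}

\bibitem{CalFaw}
F.~du~Pin Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conf. on Communication, Control, and Computing}, 2012.

\bibitem{SunTayHe}
M.~Sun, W.~P. Tay, and X.~He, ``Toward information privacy for the Internet of Things: A nonparametric learning approach,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.

\bibitem{RasGun}
B.~Rassouli and D.~G\"und\"uz, ``Optimal utility-privacy trade-off with total variation distance as a privacy measure,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.

\bibitem{WanVoCal}
H.~Wang, L.~Vo, F.~P. Calmon, M.~M\'edard, K.~R. Duffy, and M.~Varia, ``Privacy with estimation guarantees,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

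\bibitem{WanTay}
C.~X. Wang and W.~P. Tay, ``On the relationship between information-theoretic privacy metrics and probabilistic information privacy,'' arXiv:2301.08401, 2023.

\bibitem{Ver}
S.~Verd\'u, ``Total variation distance and the distribution of relative information,'' in \emph{Proc. Information Theory and Applications Workshop}, 2014.

\bibitem{LiuCufVer}
J.~Liu, P.~Cuff, and S.~Verd\'u, ``$E_\gamma$-resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017. Numbering follows arXiv:1511.07829.

\bibitem{SasVer}
I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016. Numbering follows arXiv:1508.00335.

\bibitem{LiuFanGun}
Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.

\end{thebibliography}

\end{document}
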